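# A short proof of the divergence theorems for simplified interval Newton and Krawczyk methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Ibraev's convergence and divergence theorems for four Krawczyk methods, and of his divergence theorem for the simplified interval Newton method. The assumptions are his: feasibility of interval Gaussian elimination, a spectral radius bound and, for quadratic estimates, a Lipschitz condition. A misprint in the order of the backward substitution has to be corrected. For three of the Krawczyk methods we also weaken the spectral assumption by a factor of 2.

## Introduction

Interval methods for a system $f(x)=0$ replace a box $[x]$ by its intersection with an image box $T[x]$. An empty intersection certifies that there is no zero. This outcome is called *divergence*, and verified global optimization uses it to discard boxes.

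The operator of Krawczyk [5] and its variant with Gaussian elimination, due to Alefeld and Platzöder [4], are standard choices of $T$. Conditions for convergence and finite termination of such methods are found in [1, 4, 8]. Alefeld [2] showed that the interval Newton method diverges quadratically, in the sense of two inequalities between the endpoints of $[x]$ and $T[x]$. As we recall it, the survey [3] has a similar calculation for the ordinary Krawczyk operator at the midpoint.

The main theoretical results of Ibraev's dissertation [9] are divergence theorems of this kind for five operators (Theorems 3, 5, 7, 9 and 11 there). In this work we prove all five, together with the convergence Theorems 4, 6, 8 and 10. The remaining Theorems 1 and 2 of [9] are quoted there from Alefeld and are not needed here.

The proofs in [9] follow Alefeld's plan. They expand each endpoint difference and then find a component of the preconditioned residual which has constant sign and stays away from zero. For the Krawczyk methods we use only this observation:

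> For every $u\in[x]$ the point $u-Yf(u)$ lies in $T[x]$, where $Y$ is the preconditioner. Hence it is within $d(T[x])$ of every other point of $T[x]$.

Comparison with the endpoints of $T[x]$ gives the endpoint inequalities. Comparison with $u$ itself gives termination. The containment is classical and underlies Moore's existence test [6]. Our contribution is its use for the divergence estimates, and a similar comparison handles the Newton method. This removes the sign argument ([9], Lemma 13), the perturbation analysis of Gaussian elimination ([9], Lemmas 7–9) and the passage to limits of operators along subsequences.

Section 1 fixes the notation. Sections 2 and 3 contain the proofs. Section 4 weakens the spectral assumption. Section 5 gives an example which limits such weakening and shows that the misprint must be corrected.

## 1 Notations and Preliminaries

We write $[x]=[x^1,x^2]$ for a box, $m([x])$ for its midpoint, $d([x])=x^2-x^1$ for its diameter and $|[x]|=\max(|x^1|,|x^2|)$ for its absolute value. These notions and all inequalities are componentwise, also for matrices. Further, $\|\cdot\|$ is the maximum norm, $\rho$ the spectral radius, $e_j$ the $j$-th unit vector and $e=(1,\dots,1)^T$. Two boxes $[x]$ and $[t]$ are disjoint exactly when

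$$(x^2-t^1)_i<0\quad\text{or}\quad(t^2-x^1)_i<0\qquad\text{for some } i. \tag{1}$$

Interval arithmetic is exact. We use inclusion isotony and the following elementary rules [7, 8], in which $S,B$ are point matrices and $\beta$ is real:

- **R1.** $|[A][C]|\le|[A]|\,|[C]|$ and $d([A])\le2|[A]|$.
- **R2.** $S(B-[C])=SB-S[C]$.
- **R3.** $[A]([v]+[w])\subseteq[A][v]+[A][w]$ and $[A](\beta[v])=\beta([A][v])$.

Throughout, $f:[x]^0\subset\mathbb R^n\to\mathbb R^n$ is Fréchet differentiable, $F'$ is an inclusion monotone inclusion function for $f'$, and

$$[D]=F'([x]^0).$$

We always take $\check x\in[x]\subseteq[x]^0$. For $u\in[x]$ the mean value theorem, applied to each component of $f$, gives a matrix $J\in F'([x])$ with $f(u)-f(\check x)=J(u-\check x)$. Thus for every matrix $Y$

$$u-Yf(u)=\check x-Yf(\check x)+(I-YJ)(u-\check x). \tag{2}$$

**Gaussian elimination.** We say that $IGA([D])$ *exists* if no pivot contains zero when interval Gaussian elimination is applied to $[D]$ without exchanges. The multipliers then form a unit lower triangular matrix $[L]$, and the pivot rows form an upper triangular matrix $[U]$.

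The result $IGA([D],b)$ for a right-hand side $b$ arises from $b$ by successive multiplications with interval matrices which depend only on $[D]$. The same multiplications applied to $I$ define

$$[G]=IGA([D]).$$

So the $j$-th column of $[G]$ is $IGA([D],e_j)$.

**Substitution.** Solving row $i$ of a triangular system with matrix $(s_{ij})$ amounts to multiplication by the identity matrix with row $i$ replaced by

$$(-s_{i1},\dots,-s_{i,i-1},\,1,\,-s_{i,i+1},\dots,-s_{in})/s_{ii}.$$

Let $L^i$ and $U^i$ be these matrices for the $i$-th *step* of forward substitution with $L$ and of backward substitution with $U$. Thus $L^i$ belongs to row $i$ and $U^i$ to row $n+1-i$. The two substitutions are

$$L\backslash[v]=L^n(\cdots(L^1[v])),\qquad U\backslash[v]=U^n(\cdots(U^1[v])).$$

The matrices $[L]^i$ and $[U]^i$ are formed in the same way from $[L]$ and $[U]$.

If $IGA([D])$ exists, each quantity computed in the elimination of a point matrix $M\in[D]$ lies in its interval counterpart. Hence $M$ is nonsingular and

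$$M=LU,\qquad L^i\in[L]^i,\qquad U^i\in[U]^i,\qquad M^{-1}\in[G]. \tag{3}$$

**Misprints in [9].** Formulas (3.2) and (3.11) there number $U^i$ and $[U]^i$ by rows, whereas the identity $U^n\cdots U^1=U^{-1}$ in (3.6) requires numbering by steps. We number by steps. With the other numbering in its spectral assumption, Theorem 11 of [9] is false (Section 5). We also read the denominator of the multipliers $[l]_{ij}$ as the pivot, as in Algorithm 3.1 there, and "$d([x])>\varepsilon e$" in Theorem 3 as "$d([x])<\varepsilon e$", as in its proof.

## 2 Linear Divergence of the Simplified Newton Method

The simplified Newton operator is

$$SN[x]=[n^1,n^2]=\check x-IGA([D],f(\check x)).$$

**Theorem 1** ([9], Theorem 3). *Assume that $[G]=IGA([D])$ exists and that $\rho(A)<1$, where $A=|I-[G][D]|$. Then for all $\check x\in[x]\subseteq[x]^0$ there are $Y_1,Y_2\in[G]$ with*

$$x^2-n^1\le A\,d([x])+Y_2f(x^2),\qquad n^2-x^1\le A\,d([x])-Y_1f(x^1).$$

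*If $f$ has no zero in $[x]^0$, there is $\varepsilon>0$ such that $[x]$ and $SN[x]$ are disjoint, i.e. satisfy (1), whenever $d([x])<\varepsilon e$.*

*Proof.* Applying R3 to each multiplication of the elimination gives Alefeld's inclusion [1]

$$IGA([D],b)\subseteq\sum_j b_j\,IGA([D],e_j)=\{Yb: Y\in[G]\}.$$

So every $t\in SN[x]$ has the form $t=\check x-Y_tf(\check x)$ with $Y_t\in[G]$. By (2),

$$|u-t-Y_tf(u)|\le A\,d([x])\qquad\text{for all } u\in[x]. \tag{4}$$

The choices $(u,t)=(x^2,n^1)$ and $(u,t)=(x^1,n^2)$ give the two inequalities.

If $u\in[x]\cap SN[x]$, we may choose $t=u$. Take any $M\in[D]$ and put $w=M^{-1}f(u)$. Then $w=(I-Y_uM)w+Y_uf(u)$, and (4) yields $|w|\le A|w|+A\,d([x])$. Since $(I-A)^{-1}=\sum_{j\ge0}A^j\ge0$, we obtain

$$|f(u)|=|Mw|\le|[D]|\,(I-A)^{-1}A\,d([x]).$$

If $f$ has no zero, then $\|f\|$ has a positive minimum on $[x]^0$, and this inequality is impossible for small $d([x])$. □

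## 3 The Krawczyk Method and Its Modifications

We treat four operators together: the Krawczyk operator $K$, its modification $MK$ with LU factorization, and their simplified forms $SK$ and $MSK$. Put $[z]=[x]$ for $K,MK$ and $[z]=[x]^0$ for $SK,MSK$. Let $M=m(F'([z]))$ and $Y=M^{-1}$. For $MK,MSK$ let $M=LU$ as in (3). The image box $T[x]=[t^1,t^2]$ is

$$
T[x]=\begin{cases}
\check x-Yf(\check x)+(I-YF'([z]))([x]-\check x)&\text{for } K,\ SK,\\[2pt]
\check x-U\backslash\{L\backslash\{f(\check x)-(M-F'([x]))([x]-\check x)\}\}&\text{for } MK,\ MSK.
\end{cases}
$$

The corresponding method is $[x]^{k+1}=[x]^k\cap T[x]^k$, with arbitrary points $\check x^k\in[x]^k$. It stops at an empty intersection.

The spectral assumptions of [9] concern the matrix

$$
A=\begin{cases}
|I-[G][D]|&\text{for } K,\\
|I-Y[D]|&\text{for } SK,\\
\overline W\,d([D])&\text{for } MK,\\
W\,d([D])&\text{for } MSK,
\end{cases}
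$$

where

$$W=|U^n|\cdots|U^1|\,|L^n|\cdots|L^1|,\qquad \overline W=|[U]^n|\cdots|[U]^1|\,|[L]^n|\cdots|[L]^1|.$$

In each case $A$ is independent of $[x]$ and $\check x$. The quadratic estimates need the Lipschitz condition

$$d(F'([x]))\le\|d([x])\|\,C\qquad\text{for all }[x]\subseteq[x]^0, \tag{5}$$

with a fixed matrix $C\ge0$.

**Theorem 2** ([9], Theorems 4–11). *Let $T$ be one of $K,SK,MK,MSK$. Assume that $IGA([D])$ exists; for $SK$ it suffices that $m([D])$ is nonsingular. Assume that $\rho(2A)<1$, or that $\rho(A)<1$ and $\check x^k=m([x]^k)$ for all $k$. Put $p=2$ if $T$ is $K$ or $MK$ and (5) holds, and $p=1$ otherwise. Then the following statements hold with a constant $c$ independent of $[x]$, $\check x$ and $k$.*

*a) For all $\check x\in[x]\subseteq[x]^0$,*

$$x^2-t^1\le c\,\|d([x])\|^p e+Yf(x^2),\qquad t^2-x^1\le c\,\|d([x])\|^p e-Yf(x^1).$$

*b) If $[x]^{k+1}\ne\varnothing$, then $d([x]^{k+1})\le c\,\|d([x]^k)\|^p e$.*

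*c) If $x^\ast\in[x]^0$ is a zero of $f$, then $x^\ast\in[x]^k$ for all $k$ and $[x]^k\to x^\ast$.*

*d) If $f$ has no zero in $[x]^0$, then for some $k$ the boxes $[x]^k$ and $T[x]^k$ are disjoint, i.e. satisfy (1).*

*Proof.* We first record what $T[x]$ contains and how wide it is. In all four cases $T[x]=\check x-Yf(\check x)+[r]$ with $|[r]|\le H\,|[x]-\check x|$, where

$$
\begin{array}{lll}
[r]=(I-YF'([z]))([x]-\check x), & H=|I-YF'([z])| & \text{for } K,\ SK,\\[2pt]
[r]=U\backslash\{L\backslash\{(M-F'([x]))([x]-\check x)\}\},\quad & H=W\,|M-F'([x])|\quad & \text{for } MK,\ MSK.
\end{array}
$$

The splitting in the second line follows from R2, and the bounds follow from R1.

For $u\in[x]$ the last term of (2) is $(I-YJ)(u-\check x)=M^{-1}(M-J)(u-\check x)$ with $J\in F'([x])\subseteq F'([z])$. By isotony it lies in $[r]$. Therefore

$$u-Yf(u)\in T[x]\qquad\text{for all } u\in[x]. \tag{6}$$

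Both $M$ and $F'([x])$ are contained in $F'([z])\subseteq[D]$, so $|M-F'([x])|\le d(F'([z]))\le d([D])$. By (3), $Y\in[G]$ for $K$ and $W\le\overline W$ for $MK$. Hence $H\le A$ in all four cases, and

$$d(T[x])\le2H\,|[x]-\check x|\le2A\,|[x]-\check x|. \tag{7}$$

Moreover, $H=|Y(M-F'([x]))|\le|[G]|\,d(F'([x]))$ for $K$, and $H\le\overline W\,d(F'([x]))$ for $MK$. Since $|[x]-\check x|\le d([x])$, we get from (7), and from (5) if $p=2$,

$$d(T[x])\le c\,\|d([x])\|^p e. \tag{8}$$

Finally, (7) gives $d([x]^{k+1})\le d(T[x]^k)\le2A\,d([x]^k)$, with $A$ in place of $2A$ for midpoints. By the spectral assumption,

$$d(T[x]^k)\to0\qquad\text{if the method never stops.} \tag{9}$$

The four statements now follow.

a) By (6), $x^2-Yf(x^2)\le t^2=t^1+d(T[x])$ and $x^1-Yf(x^1)\ge t^1=t^2-d(T[x])$. Apply (8).

b) Apply (8) to $T[x]^k\supseteq[x]^{k+1}$.

c) By (6) with $u=x^\ast$, every iterate contains $x^\ast$. By (9) the diameters tend to zero.

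d) If the method never stops, the nested compact boxes $[x]^k$ have a common point $u$. For each $k$, with the matrices $M$ and $Y$ of that step, both $u$ and $u-Yf(u)$ lie in $T[x]^k$. Therefore

$$|f(u)|\le|M|\,|Yf(u)|\le|[D]|\,d(T[x]^k)\to0,$$

and $u$ is a zero of $f$. □

**Remark.** The estimate in d) applies to every $u\in[x]\cap T[x]$. By (8), a single step therefore discards $[x]$ as soon as

$$\min_{u\in[x]}\|f(u)\|>c\,\big\|\,|[D]|\,e\,\big\|\;\|d([x])\|^p.$$

## 4 The Factor 2 in the Spectral Assumption

The proof of the results of [9] is complete. The following improvement is not needed for them.

**Theorem 3.** *For $T=K,MK,MSK$, Theorem 2 remains true for arbitrary points $\check x^k\in[x]^k$ if its spectral assumption is replaced by $\rho(A)<1$.*

*Proof.* The spectral assumption was used only for (9), so by (7) it suffices to show $2H\le A$. For $MK$ and $MSK$ this follows from $|M-F'([x])|\le\frac12d(F'([z]))$, which holds because $M$ is the midpoint of $F'([z])$.

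For $K$ put $R=\frac12d(F'([x]))$, so that $H\le|Y|R$, and fix $i,j$. Choose the signs in a vector $v$ with $|v|=Re_j$ so that $|(Yv)_i|=(|Y|R)_{ij}$. Replacing $v$ by $-v$ if necessary, we may assume $\tau=(Yv)_j\ge0$.

For $|s|\le1$ the matrix $M_s=M+s\,ve_j^T$ lies in $[D]$ and so is nonsingular. Since $\det M_s=(1+s\tau)\det M$, we have $\tau<1$. From $M_{-1}Yv=(1-\tau)v$ it follows that

$$M_{-1}^{-1}M_1-I=\frac{2}{1-\tau}\,Yv\,e_j^T.$$

By (3), $M_{-1}^{-1}M_1\in[G][D]$. The entry $(i,j)$ now gives $A_{ij}\ge2(|Y|R)_{ij}\ge2H_{ij}$. □

## 5 An Example

Let $[x]^0=[0,1]\times[0,\frac14]$ and

$$
M=\begin{pmatrix}1&1\\0&\frac14\end{pmatrix},\qquad
f(x)=M\left(x-\tfrac12e\right),\qquad
F'([x])\equiv[D]=\begin{pmatrix}1&1\\ {[-\frac18,\frac18]}&\frac14\end{pmatrix}.
$$

The only zero $\frac12e$ lies outside $[x]^0$. The pivots of $[D]$ are $1$ and $[\frac18,\frac38]$, so $IGA([D])$ exists. The midpoint $M$ has the factors $L=I$ and $U=M$. With $\check x=0$,

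$$SK[x]^0=MSK[x]^0=\tfrac12e+[-\tfrac12,\tfrac12]\times[-\tfrac12,\tfrac12]=[0,1]\times[0,1]\supseteq[x]^0.$$

Hence neither method stops if we always choose $\check x^k=0$. This has three consequences.

1. For $SK$ we have $A=\begin{pmatrix}1/2&0\\1/2&0\end{pmatrix}$ and $\rho(2A)=1$. So for arbitrary $\check x^k$ the bound $\rho(2A)<1$ is sharp for $SK$.

2. For $MSK$ we have $A=\begin{pmatrix}1&0\\1&0\end{pmatrix}$ and $\rho(A)=1$. So the bound in Theorem 3 is sharp for $MSK$.

3. If the $U^i$ in the definition of $A$ were numbered by rows, we would get $A=\begin{pmatrix}1/4&0\\1&0\end{pmatrix}$ and $\rho(2A)=\frac12$ for $MSK$. Theorem 11 of [9] would then wrongly predict termination, so the correction in Section 1 is necessary.

## Literature

[1] Alefeld, G., On the convergence of some interval-arithmetic modifications of Newton's method, SIAM J. Numer. Anal. 21, 363-372, 1984.

[2] Alefeld, G., Über das Divergenzverhalten des Intervall-Newton-Verfahrens, Computing 46, 289-294, 1991.

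[3] Alefeld, G., Mayer, G., Interval analysis: theory and applications, J. Comput. Appl. Math. 121, 421-464, 2000.

[4] Alefeld, G., Platzöder, L., A quadratically convergent Krawczyk-like algorithm, SIAM J. Numer. Anal. 20, 210-219, 1983.

[5] Krawczyk, R., Newton-Algorithmen zur Bestimmung von Nullstellen mit Fehlerschranken, Computing 4, 187-201, 1969.

[6] Moore, R. E., A test for existence of solutions to nonlinear systems, SIAM J. Numer. Anal. 14, 611-615, 1977.

[7] Alefeld, G., Herzberger, J., Introduction to Interval Computations, Academic Press, 1983.

[8] Neumaier, A., Interval Methods for Systems of Equations, Cambridge University Press, 1990.

[9] Ibraev, S., A new parallel method for verified global optimization, Dissertation, Bergische Universität Gesamthochschule Wuppertal, 2001.
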